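# A distribution-free bound on the size of neural networks for dynamic portfolio optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the network width needed to solve a long-only dynamic portfolio problem can be bounded in terms of the accuracy alone. Returns are i.i.d. over time, with a completely arbitrary law. For every bounded increasing utility, a network with two hidden layers of width $C\varepsilon^{-c}$, which sees only time and wealth, matches the best history-dependent strategy up to errors of $\varepsilon$ in utility and in log-wealth. The constants are absolute. They do not depend on the horizon, the number of rebalancing dates, the number of assets, the return law or the utility. No moments, densities or optimal control need exist. The result follows from a stochastic dominance theorem that applies to every strategy. Under a moment condition we also cover the mean-variance, mean-CVaR and mean-semivariance problems, uniformly in the rebalancing frequency. Finally, we give a distribution-free sample size bound that is logarithmic in the number of dates, and show that polynomial growth in $1/\varepsilon$ cannot be avoided.

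## 1 Introduction

We ask how large a neural network (NN) must be to solve dynamic portfolio problems of the form

$$\inf_{\xi\in\mathbb R}\ \inf_{\mathcal P\in\mathcal A}\ E\big[F(W,\xi)+G(W,E[W],w_0,\xi)\big].\tag{1.1}$$

Here $W$ is the terminal wealth that an admissible strategy $\mathcal P$ produces from initial wealth $w_0$. Examples include utility maximization and the mean-variance, mean-CVaR and mean-semivariance problems.

Van Staden, Forsyth and Li (2023), henceforth VFL, solve (1.1) by training one NN whose inputs include time and wealth. They call the method *parsimonious* because its parameter count does not grow with the number of rebalancing dates, and they argue that it therefore suits long horizons, frequent trading and many assets. That argument requires a network of fixed width to remain *accurate* in these regimes. Their convergence theorem does not address this point. It fixes the market and the dates, assumes a continuous optimal control, and lets the width tend to infinity.

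To our knowledge, the rest of the literature also leaves the question open.

- Han and E (2016), Tsang and Wong (2020) and Huré et al. (2021) use one network per date. Chen and Dang (2026) weaken the continuity assumption of VFL, with fixed dates and no rate. Bokanowski et al. (2026) treat degenerate diffusions on a fixed time grid, and note that they obtain no rate in the size of the network class.
- He, Filipović and Gonon (2026) obtain an error of order $(\text{width})^{-1/2}$ for general control problems. They assume a Fourier-regular benchmark policy, and their constant can grow exponentially with the number of dates.
- Krylov (1999) and Jakobsen et al. (2019) bound the loss from holding the control of a diffusion constant over time intervals. Their constants depend on the horizon and the coefficients.

For i.i.d. returns we show that no dependence on the market is needed. Our results are the following.

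(i) A width of $C\varepsilon^{-c}$ suffices for every return law, every number of assets and dates, and every increasing utility with values in $[0,1]$. More generally, every strategy is approximately dominated in second order by one such network, and in first order by a lottery over such networks (Theorem 4.1).

(ii) Under a moment condition satisfied by the jump diffusion models of VFL, a polynomial width suffices for all five of their objectives, uniformly in the number of assets and dates (Theorem 4.2).

(iii) A near-optimal rule of size $C\varepsilon^{-c}$ can be learned from a number of paths that is logarithmic in the number of dates, for every return law (Theorem 4.3).

(iv) Polynomial growth in $1/\varepsilon$ is necessary. Parsimony fails if the return law may change at every date. Its underlying cause is the convexity of the set of portfolios (Section 5).

Result (i) is in the spirit of the uniform limit theorem of Kolmogorov (1956), which approximates sums of i.i.d. variables with an error independent of their law. The proof draws on the competitive optimality of the Kelly portfolio (Bell and Cover 1980), the Kolmogorov–Rogozin inequality in the form of Esseen (1968), Markov imitation of history-dependent strategies (Derman and Strauch 1966; Gyöngy 1986), and smoothing by shifts in space and time (Krylov 1999). It uses no value function and no dynamic programming.

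Section 2 sets out the problem, and Section 3 describes the construction. Section 4 states the theorems, Section 5 gives the lower bounds, and Section 6 concludes. The main proofs are in Appendix A.

## 2 Problem formulation

There are $d$ assets and $N$ rebalancing dates $m=0,\dots,N-1$. Portfolios lie in the simplex

$$\mathcal Z=\Big\{a\in[0,1]^d:\ \sum_i a_i=1\Big\}.$$

The vector of gross returns following date $m$ is $Y_m\in[0,\infty)^d\setminus\{0\}$.

**Assumption 2.1.** (Returns) $Y_m$ is $\mathcal F_{m+1}$-measurable, is independent of $\mathcal F_m$, and has the same law for all $m$.

We write $Y$ for a generic return vector. Its law may be discrete, degenerate or without any moments, and it may depend on $N$. There need not be a risk-free asset.

A *strategy* is a sequence of $\mathcal F_m$-measurable portfolios $a_m\in\mathcal Z$. Its wealth is

$$W_{m+1}=W_m\,(a_m\cdot Y_m),\qquad W_0=w_0>0,\qquad W=W_N.\tag{2.1}$$

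Any filtration satisfying Assumption 2.1 is allowed, so strategies may use the whole past and independent randomization. A convex combination of two wealth processes is again a wealth process, obtained by splitting the initial capital.

We also consider problems with *$K$ stages*. The dates are divided into $K$ consecutive blocks, each with its own return law, and a non-random contribution $q_k\ge0$ is paid in at the start of block $k$. Unless stages are mentioned, $K=1$.

### 2.1 Investment objectives

Our main result does not refer to a particular objective. We say that $W'$ *$\varepsilon$-dominates* $W$ if

$$P(W'\ge e^{-\varepsilon}x)\ \ge\ P(W\ge x)-\varepsilon\qquad\text{for all }x>0.\tag{2.2}$$

Errors add when this relation is composed. Integrating over level sets gives

$$E\,U(e^{\varepsilon}W')\ge E\,U(W)-\varepsilon\qquad\text{for every nondecreasing }U:[0,\infty)\to[0,1].\tag{2.3}$$

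The utility $U$ need not be concave or continuous. If it is Lipschitz in log-wealth, the factor $e^\varepsilon$ can be dropped at a further cost of order $\varepsilon$.

For objectives that are unbounded or not monotone, we use the following condition.

**Assumption 2.2.** (Used only in Theorem 4.2) We have $w_0=1$ and, for each asset $i$,

$$|E(Y^i-1)|,\quad E(Y^i-1)^2,\quad E(Y^i-1)^4\ \le\ \Lambda/N.$$

The objective $\mathcal J(W)$ depends only on the law of $W$, and is $L$-Lipschitz in the $L^2$ norm on the ball of radius $e^{2\Lambda}$.

A jump diffusion on a fixed horizon satisfies the moment bounds, with $\Lambda$ independent of $N$, if its jump multipliers have finite fourth moments. This includes the calibrated models of VFL. Their five objectives are the quadratic target, one-sided quadratic, mean-variance, mean-CVaR and mean-semivariance criteria. Written as minimization problems, all five are convex in $W$ and Lipschitz on bounded subsets of $L^2$.

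## 3 Neural network approach

We use the architecture of VFL. The inputs are $(m,w)$, there are two hidden layers of $\hbar$ logistic nodes, and the output layer is a softmax. The parameter vector $\theta$ is unrestricted and has $O(\hbar^2+d\hbar)$ entries. We write $W^\theta$ for the terminal wealth of the network. A *lottery* is a random parameter vector $\Theta$, drawn once at time zero independently of everything else.

The networks that we construct imitate short tables. A *piece* is a set

$$\{(m,w):\ m_1\le m<m_2,\ \ x_1\le \log w-gm<x_2\},\qquad -\infty\le x_1<x_2\le\infty.\tag{3.1}$$

A *step rule of size $P$* partitions $\{0,\dots,N-1\}\times(0,\infty)$ into at most $P$ pieces and assigns to each a portfolio with positive coordinates. A random step rule is also drawn independently at time zero. It is *regular* if, almost surely, its wealth never equals an endpoint $e^{x_i+gm}$ of a piece covering date $m$.

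The construction is organized around one quantity. Let $\psi(x)=\max\{-1,\min\{x,1\}\}$. The *activity* of a real random variable $\eta$ is

$$r(\eta)=E\,\psi(\eta)^2+|E\,\psi(\eta)|\ \le 2.\tag{3.2}$$

### 3.1 Step 1: Reduction to a walk of bounded activity

Any strategy is unlikely to exceed the wealth of the Kelly portfolio by a large factor. If a fraction $\varepsilon$ of the capital is placed in the Kelly portfolio, the strategy cannot fall far behind it either. Its log-wealth then stays within $O(\log(1/\varepsilon))$ of Kelly log-wealth with high probability.

If terminal Kelly log-wealth is spread out, a displacement of this size hardly changes its distribution function, and a constant portfolio suffices. Otherwise, the Kolmogorov–Rogozin inequality bounds the total activity of detrended Kelly log-wealth. The same bound then follows for the given strategy. We also show that the strategy needs to depart from the Kelly portfolio on only polynomially many unit intervals of detrended log-wealth, although these may be arbitrarily far apart.

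### 3.2 Step 2: Imitation by a step rule

Bounded total activity does not give a single time scale. One portfolio may move wealth appreciably in one date, another in $\sqrt N$ dates, and a third only in $N$ dates.

We therefore divide time into polynomially many rounds, and log-wealth into small bins. In each round, every bin receives a random portfolio and a holding time suited to that portfolio. For the rest of the round it reverts to the Kelly portfolio. The portfolios are drawn from a smoothed occupation measure of the given strategy, and the bins are shifted randomly in each round.

We estimate the error in the forward equation for the density, in $L^1$. Markov kernels are $L^1$ contractions, so errors from different rounds add and are not amplified.

## 4 Convergence analysis

Throughout, $0<\varepsilon\le1/2$. The letters $C$ and $c$ denote positive absolute constants whose values may change between occurrences.

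**Theorem 4.1.** (Uniform validity of the NN approximation) *Suppose that Assumption 2.1 holds and $\hbar\ge C\varepsilon^{-c}$. Let $W$ be the terminal wealth of any strategy.*

*(i) There is a lottery $\Theta$ such that $W^\Theta$ $\varepsilon$-dominates $W$.*

*(ii) For every nondecreasing $U:[0,\infty)\to[0,1]$ there is a non-random $\theta$ with*

$$E\,U(e^\varepsilon W^\theta)\ \ge\ \sup_{\text{strategies}}E\,U(W_N)-\varepsilon.$$

*(iii) There is a non-random $\theta$ with*

$$E\min\{W^\theta,x\}\ \ge\ E\min\{W,x\}-\varepsilon x\qquad\text{for all }x>0.$$

*The same statements hold for step rules of size $C\varepsilon^{-c}$. With $K$ stages, they hold with $C(K/\varepsilon)^c$ in place of $C\varepsilon^{-c}$.*

*Proof.* See Appendix A.4. ∎

The next result concerns the objectives (1.1), which need not be time-consistent.

**Theorem 4.2.** (General objectives) *Suppose that Assumptions 2.1 and 2.2 hold, and let $V$ be the infimum of $\mathcal J$ over all strategies. If $\hbar\ge C(\Lambda,L)\,\varepsilon^{-c}$, some lottery satisfies $\mathcal J(W^\Theta)\le V+\varepsilon$. A non-random $\theta$ suffices if $\mathcal J$ is convex in $W$, or if $\mathcal J(W)=\inf_\xi E\,F(W,\xi)$.*

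*Proof.* See Appendix A.5. ∎

We now suppose that the return law is unknown.

**Theorem 4.3.** (Distribution-free sample size) *Let $U:[0,\infty)\to[0,1]$ be nondecreasing and let $0<\alpha<1$. There is a randomized procedure that maps*

$$n\ \ge\ C\varepsilon^{-c}\big(d\log(dN/\varepsilon)+\log(1/\alpha)\big)$$

*independent return paths to a step rule of size $C\varepsilon^{-c}$, with the following guarantee. Under Assumption 2.1, with probability at least $1-\alpha$, the out-of-sample terminal wealth $\widehat W$ of the rule satisfies*

$$E\,U(e^\varepsilon\widehat W)\ \ge\ \sup_{\text{strategies}}E\,U(W_N)-\varepsilon.$$

*Proof.* See Appendix A.6. ∎

**Remark 4.1.** (Scope) The content of these theorems is their uniformity. The exponents given by the proofs are in the thousands or larger, and should not be used to choose a width in practice. The network weights depend on the market and may be large. The procedure of Theorem 4.3 searches a large finite set, and we make no claim about gradient descent. Unlike the algorithm of VFL, the theorems do not cover serially dependent returns.

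## 5 Examples and lower bounds

A logistic network with $p$ parameters and $k$ nodes, followed by a threshold, has VC dimension $O(p^2k^2)$ (Karpinski and Macintyre 1997). For $d=2$, the sets of inputs on which our network puts weight above $1/2$ on the second asset therefore form a class of VC dimension $O(\hbar^6)$. In this section $w_0=1$.

### 5.1 Polynomial growth in the accuracy is necessary

We show that Theorem 4.1(ii) requires $\hbar\ge c\,\varepsilon^{-1/18}$, even when $d=N=2$.

Let $z_i=10^{2^i}$ for $1\le i\le k$, and let $Y=Z\,(1,B)$. Here $Z$ is uniform on $\{z_i\}$, and $B$ is independent and uniform on $\{1/2,1,3/2\}$. Given signs $s_i=\pm1$, let $U$ be continuous, with $U(0)=0$, constant between and outside the intervals $[z_i^2/2,3z_i^2/2]$, and such that

$$U(z_i^2(1+x))=U(z_i^2)+(x+s_i|x|)/k,\qquad |x|\le1/2.$$

Then $U$ is nondecreasing, takes values in $[0,1]$, and satisfies $U(e^\varepsilon w)\le U(w)+3\varepsilon$. A network as in Theorem 4.1(ii) thus loses at most $4\varepsilon$ in expected utility.

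With probability $1/(3k)$ we have $Y_0=(z_i,z_i)$, and then $W_1=z_i$ under every strategy. If weight $p$ is next placed on the second asset, the conditional expected utility is a constant plus $s_ip/(3k^2)$. A weight on the wrong side of $1/2$ therefore costs at least $1/(18k^3)$. If $\varepsilon<1/(72k^3)$, the networks must shatter the $k$ points $(1,z_i)$, and so $k\le C\hbar^6$.

### 5.2 The return law cannot change freely

We show that with $K=N\ge2$ stages, no contributions, $d=2$ and $\varepsilon=1/100$, Theorem 4.1(ii) requires $\hbar\ge cN^{1/6}$.

Fix $s\in\{1,2\}^N$. At date $m$, both assets return 1 with probability $1-1/N$. Otherwise asset $s_m$ returns 2 and the other returns 0. Let $U(w)=\min\{w/2,1\}$. Holding asset $s_m$ at each date maximizes wealth on every path.

Suppose that the network gives asset $s_m$ weight at most $1/2$ at the input $(m,1)$. It then loses utility at least $1/2$ on the event that $m$ is the only date with a non-trivial return. These events are disjoint, and each has probability at least $1/(eN)$. The total loss is at most $2\varepsilon$, so there are fewer than $N/9$ such dates.

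Every $s$ is therefore within Hamming distance $N/9$ of a pattern realized by a network. This requires $2^{cN}$ patterns, so the VC dimension is at least $cN$ by the Sauer–Shelah lemma.

### 5.3 Convexity of the set of portfolios is essential

Suppose that only one asset may be held at a time. Let $N=k$ and $D_j=(k+3)^j$. There is cash, with return 1, and there are $k$ risky assets. Asset $j$ has log-return $D_j$ with probability $1/k$, and $D_j-D_{j+1}$ otherwise. An investor who tries the assets in order, and moves to cash after the first gain, reaches $\log W=D_1$ with probability at least $1-1/e$.

Now consider a strategy that uses only a fixed set of $P$ risky assets. Let $j$ be the largest index used on a given path. If asset $j$ ever loses while held, then $\log W\le kD_j-(k+2)D_j<0$. Hence $W>1$ requires some asset to gain on its first use, which has probability at most $P/k$.

A near-optimal table thus needs a number of entries proportional to $N$. The bound on step rules in Theorem 4.1 has no analogue for general controlled random walks.

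## 6 Conclusion

For i.i.d. returns, parsimony is a property of the long-only portfolio problem itself. For any bounded increasing utility, a table with polynomially many entries in $1/\varepsilon$ is nearly optimal, however many assets and dates there are and whatever the return law. The network of VFL can reproduce such a table with comparable width. It remains open to find the correct exponent, to remove $\log N$ from Theorem 4.3, and to allow a contribution at every date without increasing the width.

## Appendix A: Technical details and analytical results

### A.1 Properties of the activity

For a smooth function $f$ on $\mathbb R$, put

$$\|f\|_k=\sum_{j\le k}\int|f^{(j)}|,\qquad |f|_k=\sum_{j\le k}\sup|f^{(j)}|,\qquad L_\eta f=E f(\cdot-\eta)-f.$$

A *cell* is an interval $[k,k+1)$ with $k\in\mathbb Z$.

**Lemma A.1.** (Activity)

*(a) $\|L_\eta f\|_k\le2r(\eta)\|f\|_{k+2}$.*

*(b) $r(\eta+\eta')\le6r(\eta)+6r(\eta')$, whatever the dependence between $\eta$ and $\eta'$.*

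*(c) If $\zeta$ is integrable and $Ee^\zeta\le1$, then $r(\zeta)\le-5E\zeta$.*

*(d) If $D$ is a sum of adapted steps whose conditional laws have activities $r_j$, then $E\psi(D)^2\le C\,E\sum_jr_j$.*

*(e) A random walk with $N$ i.i.d. steps of activity $r$, started anywhere, visits on average at most $C(1+Nr)$ cells.*

*Proof.* (a) The $L^1$ norm of $f(\cdot-y)-f+\psi(y)f'$ is at most $2\psi(y)^2\|f\|_2$. This follows from Taylor's formula if $|y|\le1$, and from the triangle inequality otherwise. Take expectations and apply the result to each derivative. The same argument works in the supremum norm.

(b) We have $\psi(x+y)^2\le2\psi(x)^2+2\psi(y)^2$. Also,

$$|\psi(x+y)-\psi(x)-\psi(y)|\le4\psi(x)^2+4\psi(y)^2,$$

since the left side is at most 1 and vanishes when $|x|,|y|\le1/2$.

(c) The function $\omega(x)=e^x-1-x$ satisfies $\psi^2\le3\omega$ and $|\psi(x)-x|\le\omega(x)$. Moreover, $0\le E\omega(\zeta)\le-E\zeta$.

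(d) Let $\phi(x)=x^2/(1+x^2)\ge\psi(x)^2/2$. By the supremum version of (a), a step of activity $r$ increases the conditional mean of any translate of $\phi$ by at most $Cr$.

(e) Place an anchor at the starting point, and move it to the walk whenever their distance is at least 1. Consider the sum of $\phi$ over the anchor's past displacements, plus $\phi$ of the current distance. Its mean increases by at most $Cr$ per step, and each move of the anchor contributes at least $1/2$. There are thus at most $CNr$ moves on average. Each position of the anchor accounts for at most three cells. ∎

### A.2 Imitation of a controlled random walk

Let $\mathcal B$ be a finite set of actions. Let the vectors $(\eta_m(a))_{a\in\mathcal B}$ be identically distributed, $\mathcal F_{m+1}$-measurable and independent of $\mathcal F_m$. We write $r(a)$ and $L_a$ for the activity and the operator of $\eta_m(a)$. Consider the walk

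$$X_{m+1}=X_m+\eta_m(a_m),$$

where $X_0$ is $\mathcal F_0$-measurable and the actions $a_m$ are adapted.

**Proposition A.2.** (Imitation) *Let $M$ be an integer exceeding an absolute constant. Suppose that $b\in\mathcal B$, that $\mathcal D$ is a union of at most $M$ cells, and that*

$$Nr(b)\le M,\qquad E\sum_{m<N}r(a_m)\le M,\qquad a_m=b\ \text{ whenever }X_m\notin\mathcal D.\tag{A.1}$$

*Then there is a random feedback rule that is constant on each of at most $CM^{1083}$ rectangles partitioning the $(m,x)$ plane, with two properties. The walk $\widehat X$ that it generates from $X_0$ almost surely avoids the spatial endpoints of the rectangles. Moreover, $\widehat X_N$ and $X_N$ can be coupled so that*

$$P(|\widehat X_N-X_N|>2/M)\le C/M.$$

*Proof.* All sums over $a$ run over $\mathcal B\setminus\{b\}$. Put $\bar r(a)=r(a)+r(b)$.

**Parameters.** Fix a smooth probability density $\kappa$ supported in $[-1,1]$, and let $\kappa_t=t^{-1}\kappa(\cdot/t)$. Set

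$$\beta=M^{-3},\qquad s=M^{-4},\qquad \sigma=M^{-26},\qquad h=\sigma^3.$$

There will be $R$ rounds of $\Delta$ dates. Each round imitates $\Delta'$ dates of the given walk, averaged over a window of length $\ell$.

In the *short case*, $N<M^{1004}$, take $R=N$ and $\Delta=\Delta'=\ell=1$. In the *long case*, $N\ge M^{1004}$, take

$$R=M^{1000},\qquad \ell=\lceil sN\rceil,\qquad \Delta=\lfloor N/R\rfloor,\qquad \Delta'=\lceil(N+\ell)/R\rceil.$$

In the long case $R\le sN$, and therefore

$$(1-s)N\le R\Delta\le N,\qquad N+\ell\le R\Delta'\le(1+3s)N,\qquad \Delta'/\ell\le2M^4/R.\tag{A.2}$$

**Smoothed densities.** Define

$$f_m(x)=E\,\kappa_{1/M}(x-X_m),\qquad f_{m,a}(x)=E\big[\kappa_{1/M}(x-X_m)1_{\{a_m=a\}}\big].$$

Put $f_m=f_0$ for $m<0$ and $f_m=f_N$ for $m>N$. Put $f_{m,a}=0$ for $m\notin[0,N)$. Then $\|f_m\|_k\le CM^k$ and $|f_m|_k\le CM^{k+1}$ for $k\le3$, and

$$f_{m+1}-f_m=1_{\{0\le m<N\}}L_bf_m+\sum_a(L_a-L_b)f_{m,a}.$$

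Let $\bar f_i=\ell^{-1}\sum_{k=0}^{\ell-1}f_{i\Delta'-k}$, so that $\bar f_0=f_0$ and $\bar f_R=f_N$. We have $\bar f_{i+1}-\bar f_i=\sum_mv_i(m)(f_{m+1}-f_m)$, where

$$v_i(m)=\ell^{-1}\,\#\{(j,k):\ 0\le j<\Delta',\ 0\le k<\ell,\ i\Delta'+j-k=m\}.$$

These weights satisfy $\sum_mv_i(m)=\Delta'$, $v_i(m)\le\Delta'/\ell$ and $\sum_iv_i(m)\le1$. Define

$$\Phi_{i,a}=\sum_mv_i(m)f_{m,a},\qquad e_i=\frac1{\Delta'}\sum_mv_i(m)f_m-\bar f_i,\qquad H_i=\Delta'L_b\bar f_i+\sum_a(L_a-L_b)\Phi_{i,a}.$$

Then

$$\bar f_{i+1}-\bar f_i=H_i+\Delta'L_be_i-\sum_{m\notin[0,N)}v_i(m)L_bf_m.\tag{A.3}$$

In the short case $e_i=0$ and the last sum vanishes. In the long case, $e_i$ is an average of differences between windows shifted by less than $\Delta'$. Hence

$$\|e_i\|_2+|e_i|_0\le CM^2\Delta'/\ell\le CM^6/R.\tag{A.4}$$

Let $I_i=\sum_{m=0}^{N-1}v_i(m)E\bar r(a_m)$. By (A.1), $\sum_iI_i\le2M$, and in the long case $I_i\le4M^5/R$. For $k\le3$,

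$$\sum_a\bar r(a)\|\Phi_{i,a}\|_k\le CM^kI_i,\qquad \sum_a\bar r(a)|\Phi_{i,a}|_k\le CM^{k+1}I_i.\tag{A.5}$$

**The rule.** Let $\mathcal D^t$ be the set of points within distance $t$ of $\mathcal D$. Let $\chi=\kappa*1_{\mathcal D^2}$, which equals 1 on $\mathcal D^1$ and has $\|\chi\|_3\le CM$. Put

$$u_i=\bar f_i+\beta\chi,$$

so that $\|u_i\|_k\le CM^k$ for $k\le3$. By (A.1), each $\Phi_{i,a}$ is supported in $\mathcal D^{1/M}$.

With $\delta=M^{10}/R$, define the holding time $\tau(a)=\min\{\Delta,\lceil\delta/\bar r(a)\rceil\}$, taken to be $\Delta$ if $\bar r(a)=0$. Then

$$\frac1{\tau(a)}\le\frac1\Delta+\frac{\bar r(a)}\delta,\qquad(\tau(a)-1)\,\bar r(a)\le\delta.\tag{A.6}$$

For $a\ne b$, set

$$\pi_{i,a}=\frac{\Delta}{\Delta'}\cdot\frac{\Phi_{i,a}}{\tau(a)\,u_i}\ \text{ on }\mathcal D^1,\qquad \pi_{i,a}=0\ \text{ elsewhere}.$$

We claim that $\sum_a\pi_{i,a}\le1$. This is immediate in the short case. In the long case, (A.4)–(A.6) give, on $\mathcal D^1$ and for large $M$,

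$$u_i\sum_a\pi_{i,a}\le\frac1{\Delta'}\sum_a\Phi_{i,a}+\frac1\delta\sum_a\bar r(a)\Phi_{i,a}\le\bar f_i+|e_i|_0+CM^{-4}\le\bar f_i+\beta=u_i.$$

Draw the following variables independently:

- an initial shift $Z$ with density $\kappa_{1/M}$;
- a shift $S_i$ with density $\kappa_\sigma$ for each round $i$;
- an action $A_{ij}$ for each round $i$ and each $j\in\mathbb Z$, equal to $a\ne b$ with probability $\pi_{i,a}(jh)$, and equal to $b$ otherwise.

Put $X'=\widehat X+Z$. At date $i\Delta+k$, with $0\le k<\Delta$, find the bin $[jh,(j+1)h)$ containing the current value of $X'-S_i$. Use $A_{ij}$ if $k<\tau(A_{ij})$, and $b$ otherwise. From date $R\Delta$ onward, use $b$.

In each round, at most $J=4M/h=4M^{79}$ bins have $A_{ij}\ne b$. The rule therefore needs at most $R(3J+1)+1\le CM^{1083}$ rectangles.

The position $\widehat X_m$ is one of finitely many random variables, indexed by sequences of actions. Each of these is independent of $S_i-Z$, which has a density. The endpoints are therefore avoided almost surely.

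Let $\Pi_i$ be the transition kernel of $X'$ over round $i$, averaged over $S_i$ and $(A_{ij})_j$. Our aim is to prove

$$\sum_{i<R}\|u_i\Pi_i-u_{i+1}\|_0\le C/M.\tag{A.7}$$

Let $\pi^h_{i,a}(z)=\pi_{i,a}(h\lfloor z/h\rfloor)$ and $\tilde\pi_{i,a}=\kappa_\sigma*\pi^h_{i,a}$. Define

$$T_i=\Delta L_bu_i+\sum_a\tau(a)(L_a-L_b)(u_i\pi_{i,a}),$$

and define $\widetilde T_i$ in the same way with $\tilde\pi$ in place of $\pi$. We compare $u_{i+1}-u_i$ with $T_i$, then $T_i$ with $\widetilde T_i$, and finally $\widetilde T_i$ with $u_i\Pi_i-u_i$.

**First comparison.** By the choice of $\pi$,

$$T_i=(\Delta/\Delta')H_i+\Delta\beta L_b\chi.$$

Lemma A.1(a), (A.1) and (A.5) give $\sum_i\|H_i\|_0\le CM^3$. By (A.2), $0\le1-\Delta/\Delta'\le4s$. At most $5sN$ indices $m\notin[0,N)$ occur in (A.3), each with total weight at most 1. Consequently,

$$\sum_i\|u_{i+1}-u_i-T_i\|_0\le C\big(sM^3+M^{-993}+\beta M^2\big)\le C/M.$$

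The middle term comes from (A.4) and is present only in the long case.

**Second comparison.** For a smooth function $\pi$,

$$|\kappa_\sigma*\pi^h-\pi|_2\le|\kappa_\sigma*(\pi^h-\pi)|_2+|\kappa_\sigma*\pi-\pi|_2\le C(h\sigma^{-2}+\sigma)|\pi|_3\le C\sigma|\pi|_3.$$

On $\mathcal D^1$ we have $u_i=\bar f_i+\beta\ge M^{-3}$. The function $1/u_i$ and its first three derivatives are therefore bounded there by $CM^{18}$. By (A.5),

$$\sum_a\tau(a)\bar r(a)|\pi_{i,a}|_3\le CM^{22}I_i.$$

Lemma A.1(a) now gives

$$\sum_i\|T_i-\widetilde T_i\|_0\le C\sum_i\|u_i\|_2\,\sigma M^{22}I_i\le C\sigma M^{25}=C/M.$$

**Third comparison.** Fix a round $i$, and let $z$ be the value of $X'-S_i$ at its start. Write $D_k$ for the displacement after $k$ steps, and $a'_k$ for the action used at step $k$. These depend only on $z$, the actions $A_{ij}$ and the steps $\eta$. Put $u^z(x)=u_i(x)\kappa_\sigma(x-z)$, so that $\int u^z\,dz=u_i$. Telescoping over the round gives

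$$u_i\Pi_i-u_i=\int E\big[u^z(\cdot-D_\Delta)-u^z\big]dz=\int\sum_{k<\Delta}E\big[(L_{a'_k}u^z)(\cdot-D_k)\big]dz.$$

Let $a^0_k$ be the action prescribed at step $k$ for the bin containing $z$. By the definition of $\tilde\pi$,

$$\widetilde T_i=\int\sum_{k<\Delta}E\big[L_{a_k^0}u^z\big]dz.$$

The terms with $k=0$ agree, which settles the short case.

In the long case, let $\rho_k$ be the largest activity among the actions prescribed at step $k$ in any bin. It depends only on $(A_{ij})_j$. Put $\Gamma=CM^{89}/R$ with $C$ large enough. By (A.5) and (A.6),

$$\sum_{k\ge1}\rho_k\le\Delta r(b)+J\delta\le\Gamma,\qquad E\,r(a'_0)\le r(b)+CM^9/R\le\Gamma.\tag{A.8}$$

Let $\lambda(z)\le1$ be the distance from $z$ to $h\mathbb Z$. If $|D_k|<\lambda(z)$, then $a'_k=a^0_k$ and the two integrands differ only by a translation. Otherwise we bound each separately. In both cases, Lemma A.1(a) gives

$$\big\|(L_{a'_k}u^z)(\cdot-D_k)-L_{a^0_k}u^z\big\|_0\le4\rho_k\|u^z\|_3\min\Big\{1,\frac{|D_k|}{\lambda(z)}\Big\}\le4\rho_k\|u^z\|_3\,\frac{|\psi(D_k)|^{1/2}}{\lambda(z)^{1/2}}.$$

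Conditionally on $(A_{ij})_j$, Lemma A.1(d) and Jensen's inequality bound the mean of $|\psi(D_k)|^{1/2}$ by $C(r(a'_0)+\Gamma)^{1/4}$. We sum over $k\ge1$, then use (A.8) and Jensen's inequality again, to obtain

$$\|u_i\Pi_i-u_i-\widetilde T_i\|_0\le C\,\Gamma^{5/4}\int\|u^z\|_3\,\lambda(z)^{-1/2}dz.$$

The integral of $\lambda^{-1/2}$ over an interval of length $2\sigma$ is at most $C\sigma h^{-1/2}$. By the product rule, the last integral is therefore at most $C\|u_i\|_3\,\sigma^{-3}h^{-1/2}\le CM^{120}$. The sum over all rounds is at most

$$CR\,\Gamma^{5/4}M^{120}\le CM^{232}R^{-1/4}\le C/M.$$

This proves (A.7).

**Conclusion of the proof.** Let $\Pi_R$ be the kernel of the last $N-R\Delta\le sN$ dates. Then

$$\|u_R\Pi_R-u_R\|_0\le sN\|L_bu_R\|_0\le C/M.$$

Markov kernels contract the total variation norm, so (A.7) gives $\|u_0\Pi_0\cdots\Pi_R-u_R\|_0\le C/M$. Since $\|\beta\chi\|_0\le C/M^2$, it follows that

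$$\|f_0\Pi_0\cdots\Pi_R-f_N\|_0\le C/M.$$

These are the densities of $\widehat X_N+Z$ and $X_N+Z$, and $|Z|\le1/M$. A maximal coupling of the two completes the proof. ∎

### A.3 Reduction of the portfolio problem

We use the following inequality of Esseen (1968). If $S$ is a sum of $N$ independent copies of $\eta$, and $\eta'$ is an independent copy of $\eta$, then

$$\sup_xP(x\le S\le x+1)\le C\big(N\,E\psi(\eta-\eta')^2\big)^{-1/2}.\tag{A.9}$$

**Proposition A.3.** (Dominance by a step rule) *Suppose that Assumption 2.1 holds, and allow $W_0>0$ to be any $\mathcal F_0$-measurable variable. For every strategy there is a regular random step rule of size $C\varepsilon^{-c}$ whose terminal wealth $C\varepsilon$-dominates that of the strategy.*

*Proof.* **The Kelly portfolio.** The function $a\mapsto E\log(a\cdot Y/\sum_iY^i)$ is upper semicontinuous on $\mathcal Z$ and finite at the barycentre. It therefore has a maximizer $a^*$, and $a^*\cdot Y>0$ almost surely. Differentiating along the segment from $a^*$ to $a$, by monotone convergence, gives the inequality of Bell and Cover (1980):

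$$E\big[a\cdot Y/a^*\cdot Y\big]\le1\qquad\text{for all }a\in\mathcal Z.\tag{A.10}$$

Let $W^*_m$ be the wealth of the constant strategy $a^*$. For every strategy, $W_m/W^*_m$ is a nonnegative supermartingale starting at 1. Hence

$$P\big(\max_mW_m/W_m^*>1/\varepsilon\big)\le\varepsilon.\tag{A.11}$$

**Rounding.** Let $Q=\lceil2dN/\varepsilon\rceil$, and let $\mathcal B$ be the set of portfolios whose coordinates are positive multiples of $1/Q$. Given $a\in\mathcal Z$, take the coordinates $(\lfloor(Q-d)a_i\rfloor+1)/Q$ and add any remaining weight to the first. This defines $[a]\in\mathcal B$ with $[a]\ge e^{-\varepsilon/N}a$ coordinatewise. Put $b=[a^*]$, and let $W^b_m$ be its wealth.

Replace the given wealth process by $e^{-\varepsilon}W_m+(1-e^{-\varepsilon})W^*_m$, and round the portfolios of this mixture. The resulting wealth satisfies $W^{(1)}_N\ge e^{-2\varepsilon}W_N$.

Call a strategy *tame* if it follows this rounded strategy up to a stopping time and holds $b$ afterwards. The constant strategy $b$ is tame. Every tame strategy has wealth at least $(\varepsilon/4)W^*_m$ at all dates.

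Put $B=\lceil\log(4/\varepsilon^2)\rceil$. By (A.11), the log-wealths of any three tame strategies stay within $B$ of one another at all dates, outside an event of probability at most $3\varepsilon$.

**The spread-out case.** Suppose that $\log(W_N^b/W_0)$ gives probability at most $\varepsilon/B$ to every closed unit interval. It is independent of $W_0$, so

$$P(\log W^{(1)}_N\ge x)\le P(\log W^b_N\ge x-B)+3\varepsilon\le P(\log W^b_N\ge x)+4\varepsilon.$$

The constant rule $b$ then suffices.

**Activity in the remaining case.** Let $\eta=\log(b\cdot Y)$. Now (A.9) gives

$$N\,E\psi(\eta-\eta')^2\le CB^2\varepsilon^{-2}\le C\varepsilon^{-3}.$$

By continuity there is $g_0$ with $E\psi(\eta-g_0)=0$. Then

$$r(\eta-g_0)=\tfrac12E\big(\psi(\eta-g_0)-\psi(\eta'-g_0)\big)^2\le2E\psi(\eta-\eta')^2.$$

Round $g_0$ to $g\in N^{-1}\mathbb Z$. Define $\eta_m(a)=\log(a\cdot Y_m)-g$, and for any strategy put $X_m=\log W_m-gm$. Lemma A.1(b) gives

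$$Nr(b)\le C\varepsilon^{-3}.\tag{A.12}$$

If $r(b)>1/2$, then $N\le C\varepsilon^{-3}$. In that case we take $g=0$ instead, which preserves (A.12) because $r\le2$. For use in Appendix A.6, we record that

$$g=0\qquad\text{or}\qquad P(|\log(b\cdot Y)-g|<1)\ge1/2.\tag{A.13}$$

For $a\in\mathcal B$, let $\zeta(a)=\log(a\cdot Y/a^*\cdot Y)$. It is at least $-\log Q$, and is integrable by (A.10). Put $\gamma(a)=-E\zeta(a)$. Since $\eta(a)=\eta(b)+\zeta(a)-\zeta(b)$, Lemma A.1(b) and (c) give

$$r(a)\le C\big(r(b)+\gamma(a)+\gamma(b)\big).$$

We have $N\gamma(b)\le\varepsilon$. For a tame strategy, $E\sum_m\gamma(a_m)=E\log(W_N^*/W_N)\le B$. Every tame strategy therefore satisfies

$$E\sum_mr(a_m)\le C\varepsilon^{-3}.\tag{A.14}$$

**Localization.** By Lemma A.1(e), the walk with steps $\eta_m(b)$ visits on average at most $\nu=C\varepsilon^{-3}$ cells, from any starting point. Call a cell *heavy* if $X^b$ visits it with probability at least $q=\varepsilon/(B\nu)$, and *light* otherwise. There are at most $\nu/q$ heavy cells.

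Let $\mathcal D$ be the union of the cells whose index is within $B$ of the index of a heavy cell. It contains at most $C\varepsilon^{-8}$ cells. Let $X^{(2)}$ be the tame strategy that switches to $b$ at the first date with $X^{(1)}_m\notin\mathcal D$.

Suppose that $X^{(1)}$, $X^{(2)}$ and $X^b$ stay within $B$ of one another. A switch can then occur only while $X^b$ is in a light cell. For every $x$, it follows that

$$P(X_N^{(1)}\ge x>X_N^{(2)})\le3\varepsilon+P\big(X^b\text{ visits a light cell},\ |X^b_N-x|\le B\big).$$

Let $p_k$ be the probability that the walk with steps $\eta_m(b)$, started at 0, visits $[x-B-k-1,\,x+B-k]$ within $N$ steps. We apply the strong Markov property at the first visit to each light cell $[k,k+1)$. This bounds the last probability by $q\sum_kp_k$.

Each cell meets at most $2B+3$ of these intervals, so $\sum_kp_k\le(2B+3)\nu$. Hence

$$P(X_N^{(2)}\ge x)\ge P(X^{(1)}_N\ge x)-8\varepsilon.$$

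By (A.12) and (A.14), $X^{(2)}$ satisfies (A.1) with $M=\lceil C\varepsilon^{-8}\rceil$. Proposition A.2 gives the required rule, since rectangles in $(m,x)$ are pieces of the form (3.1). ∎

### A.4 Proof of Theorem 4.1

**Lemma A.4.** (Networks imitate step rules) *For a regular random step rule of size $P$, there are lotteries over networks of width $3P+1$ whose terminal wealths converge almost surely to that of the rule.*

*Proof.* Let $\operatorname{sig}$ be the logistic function and let $t\to\infty$. For each piece (3.1), the following are affine functions of first-layer nodes:

$$\hat w=4t\big(\operatorname{sig}(w/t)-\tfrac12\big),\qquad \hat e=e^t\operatorname{sig}(gm-t),$$

$$\hat o=\operatorname{sig}\big(t(m_1-\tfrac12-m)\big)+\operatorname{sig}\big(t(m-m_2+\tfrac12)\big).$$

They use $3P+1$ nodes in total. We have $\hat w\to w$ locally uniformly and $\hat e\to e^{gm}$. Also, $t\hat o$ tends to 0 if $m_1\le m<m_2$, and to $\infty$ at all other dates.

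The second-layer node $\operatorname{sig}(t[\hat w-e^x\hat e-t\hat o])$ therefore tends to the indicator of $\{m_1\le m<m_2,\ w>e^{x+gm}\}$, locally uniformly away from the endpoint. The difference of the nodes for $x_1$ and $x_2$ tends to the indicator of the piece. We omit the second node if $x_2=\infty$.

Multiply each difference by the coordinatewise logarithm of the portfolio of its piece, add the results, and apply the softmax. The output converges to the step rule, locally uniformly away from the endpoints. Regularity and induction on $m$ give convergence of wealth. ∎

*Part (i).* For $K=1$, combine Proposition A.3 and Lemma A.4, and rescale $\varepsilon$.

For $K$ stages we use induction. Suppose that the rule built so far $\varepsilon'$-dominates the given strategy at the end of a stage. Couple the two wealths by their quantile functions, shifting one uniform variable by $\varepsilon'$ modulo 1. The rule's wealth is then at least $e^{-\varepsilon'}$ times the other, outside an event of probability $\varepsilon'$.

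This inequality persists if both receive the next contribution and then follow the portfolios of the given strategy. Proposition A.3, with random initial wealth, replaces this continuation by a step rule. We allow an error of $\varepsilon/(2K)$ per stage and apply Lemma A.4 at the end.

*Part (ii).* Apply (i), with accuracy $\varepsilon/2$, to a strategy within $\varepsilon/2$ of the supremum. Use (2.3), and fix a realization of $\Theta$ that is at least as good as the average.

*Part (iii).* The function $H(x)=E\min\{W/x,1\}$ is continuous, nonincreasing and tends to 0. For each integer $j\ge1$ with $j\varepsilon<\sup H$, choose $x_j$ with $H(x_j)=j\varepsilon$. There are $k\le1/\varepsilon$ such points. If $k=0$, there is nothing to prove. Otherwise put

$$u_j(w)=\min\{w/x_j,1\},\qquad v_j(w)=w/(w+x_j).$$

Direct calculation gives $|u_j(w)-u_j(w')|\le4|v_j(w)-v_j(w')|$ and

$$v_j\Big(\frac{w+w'}2\Big)-\frac{v_j(w)+v_j(w')}2\ge\frac14\big(v_j(w)-v_j(w')\big)^2.\tag{A.15}$$

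For a terminal wealth $A$, define the concave functional

$$\Psi(A)=\min_jE[u_j(A)-u_j(W)]+\frac\varepsilon k\sum_jE\,v_j(A).$$

Let $\varepsilon'=\varepsilon^4/192$, and choose $A$ within $\varepsilon'$ of $\sup\Psi$. Since $\Psi(W)\ge0$, we have $Eu_j(A)\ge Eu_j(W)-2\varepsilon$ for every $j$.

By (i), some $W^\Theta$ $\varepsilon'$-dominates $A$. Multiplying wealth by $e^{\varepsilon'}$ raises $u_j$ and $v_j$ by at most $\varepsilon'$, so (2.3) gives $\Psi(W^\Theta)\ge\Psi(A)-4\varepsilon'$.

Run both strategies on the same returns. Their average is again a terminal wealth, so its value is at most $\sup\Psi$. Together with (A.15), this implies

$$\sum_jE\big(v_j(A)-v_j(W^\Theta)\big)^2\le12k\varepsilon'/\varepsilon\le\varepsilon^2/16.$$

Since $\Theta$ is independent of $A$ and of the returns, the same bound holds for some fixed $\theta$. Thus $Eu_j(W^\theta)\ge j\varepsilon-3\varepsilon$ for every $j$.

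The claim is trivial at points $x$ with $H(x)\le\varepsilon$. At any other $x$, take the largest $j$ with $j\varepsilon<H(x)$. Then $x<x_j$, and

$$E\min\{W^\theta/x,1\}\ge Eu_j(W^\theta)\ge H(x)-4\varepsilon.$$

Rescaling $\varepsilon$ proves (iii). Omitting Lemma A.4 throughout gives the statements for step rules. ∎

### A.5 Proof of Theorem 4.2

By convexity, the moment bounds of Assumption 2.2 hold for every portfolio. Every strategy therefore has $EW^2\le e^{3\Lambda}$ and $EW^4\le e^{15\Lambda}$, and $e^{-\Lambda m/N}W_m$ is a supermartingale.

Fix a strategy, and round its portfolios as in Appendix A.3. As $Q\to\infty$, its terminal wealth converges almost surely, and hence in $L^2$. The bounds of Proposition A.2 do not depend on $\mathcal B$, so we may assume that the strategy takes values in such a finite set.

Take $g=0$ and any $b\in\mathcal B$. For $x>-1$,

$$\psi(\log(1+x))^2+|\psi(\log(1+x))-x|\le Cx^2.$$

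Hence $r(a)\le C\Lambda/N$ for every $a\in\mathcal B$.

Let $M\ge C(1+\Lambda)$ and $B=\lceil\log M\rceil$. Switch to $b$ when log-wealth first leaves $\mathcal D=[-B,B)$, and call the resulting terminal wealth $W'$. An upward exit has probability at most $e^{\Lambda-B}$. After a downward exit, both $W$ and $W'$ have conditional mean at most $e^{\Lambda-B}$. Thus

$$E\min\{1,|W-W'|\}\le3e^\Lambda/M.$$

The fourth moment bound now gives $\|W-W'\|_{L^2}\le C(\Lambda)M^{-1/4}$.

The modified strategy satisfies (A.1). Proposition A.2, Lemma A.4 and the fourth moment bound give a lottery over networks of width $CM^{1083}$, and a coupling, such that

$$\|W^\Theta-W\|_{L^2}\le C(\Lambda)M^{-1/4}.$$

This proves the first assertion. If $\mathcal J(W)=\inf_\xi EF(W,\xi)$, fix a nearly optimal $\xi$ for $W^\Theta$, and then a realization of $\Theta$ that is at least as good as the average.

If $\mathcal J$ is convex, let $\mathcal J_\varepsilon(W)=\mathcal J(W)+\varepsilon EW^2$. Choose a strategy $W$ within $\varepsilon^3$ of $\inf\mathcal J_\varepsilon$. By the first assertion, choose an independent lottery within $2\varepsilon^3$ of it. On the same returns,

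$$\inf\mathcal J_\varepsilon\le\mathcal J_\varepsilon\Big(\frac{W+W^\Theta}2\Big)\le\inf\mathcal J_\varepsilon+\frac32\varepsilon^3-\frac\varepsilon4E(W-W^\Theta)^2.$$

Some fixed $\theta$ therefore has $E(W-W^\theta)^2\le6\varepsilon^2$. It follows that $\mathcal J(W^\theta)\le V+C(\Lambda,L)\varepsilon$, and we rescale $\varepsilon$. ∎

### A.6 Proof of Theorem 4.3

We use one sample to list candidate rules, and a second sample to choose among them.

Let $V$ be the optimal expected utility, and apply Proposition A.3 to a strategy within $\varepsilon$ of $V$. Fix $C_0$ so that the resulting random rule has $EU(e^{C_0\varepsilon}\widehat W)\ge V-C\varepsilon$.

This rule is either a constant $b\in\mathcal B$, or equals $b$ outside at most $P=C\varepsilon^{-c}$ rectangles in the coordinates $(m,\log w-gm)$. Each rectangle has the form

$$[m_1,m_2)\times\big([jh,(j+1)h)+S_i-Z\big),\tag{A.16}$$

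where $i$ is the round containing $m_1$, and $jh$ is within $B+2$ of every point of some heavy cell. The set $\mathcal B$, the rounds, the mesh $h$ and the law of the shifts depend only on $d$, $N$ and $\varepsilon$.

Take $n_0=\lceil C\varepsilon^{-c}\log(2/\alpha)\rceil$ paths, and $n_0$ independent copies of the vector of shifts. List every rule obtained from the following choices:

- a default portfolio $b\in\mathcal B$ and one of the vectors of shifts;
- a slope $g$ that is either 0, or a multiple of $1/N$ within 1 of $\log(b\cdot Y_0)$ on some sampled path;
- at most $P$ disjoint rectangles (A.16), each with a portfolio in $\mathcal B$, and with $jh$ within $B+2$ of $\log W^b_m-gm$ at some date on some sampled path.

These are step rules of size $C\varepsilon^{-c}$. Since $|\mathcal B|\le Q^d$, the logarithm of their number is at most $CP(d\log Q+\log n_0)$.

The list contains every constant rule, which covers the spread-out case. In the remaining case, three events can prevent it from containing a good rule.

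1. The required slope is missed. By (A.13), this has probability at most $2^{-n_0}$.
2. Some heavy cell is visited by no sampled path. This has probability at most $(\nu/q)e^{-qn_0}$.
3. Every sampled vector of shifts gives a conditional expected utility more than $\varepsilon$ below the mean. A $[0,1]$-valued variable is at least its mean minus $\varepsilon$ with probability at least $\varepsilon$. This event therefore has probability at most $e^{-\varepsilon n_0}$.

With probability at least $1-\alpha/2$, none of these events occurs. Some realization of the actions $A_{ij}$ then gives a listed rule with $EU(e^{C_0\varepsilon}\widehat W)\ge V-C\varepsilon$.

On the remaining $n-n_0$ paths, select the listed rule with the largest sample mean of $U(e^{C_0\varepsilon}\widehat W)$. By Hoeffding's inequality and a union bound, all sample means are within $\varepsilon$ of their expectations with probability at least $1-\alpha/2$, provided that

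$$n-n_0\ge C\varepsilon^{-2}\big(P(d\log Q+\log n_0)+\log(2/\alpha)\big).$$

The assumed sample size meets this requirement. Rescaling $\varepsilon$ completes the proof. ∎
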